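\documentclass[12pt,a4paper]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage[round]{natbib}
\usepackage{hyperref}

\titleformat{\section}{\normalfont\normalsize\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\normalsize}{\thesubsection.}{0.5em}{}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\fontsize{16}{20}\selectfont\textbf{Reweighting for regularized M-estimators of scatter: convergence from one inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

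\begin{document}
\maketitle

\begin{abstract}
\noindent
Yi and Tyler showed that a penalized M-estimator of scatter with a geodesically convex penalty can be computed by solving a sequence of reweighted normal problems. We give a simpler proof of their convergence theorem. The two assumptions on the loss place it between two explicit tangent curves, and this gives a one-step recursion for the error in the objective function. No fixed points, limits of the update map or directional derivatives are needed. The same recursion covers constrained estimation and gives the rate $O(1/k)$.

\vspace{1em}
\noindent\textbf{Keywords:} Convergence rate, Geodesic convexity, Iterative reweighting, Penalized M-estimation, Structured scatter matrix.
\end{abstract}

\section{Introduction and Motivation}

The M-estimators of scatter \citep{Maronna1976} are standard substitutes for the sample covariance matrix when the data have heavy tails. With few observations per variable, they are usually regularized by a penalty or a structural constraint. The resulting minimization problems are seldom convex, but many of them are geodesically convex, or g-convex \citep{Wiesel2012,Zhang2013,DT2016}.

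Without a penalty, these estimators are computed by a fixed-point iteration whose convergence is well understood \citep{KT1991,Arslan2004}. Versions for particular penalties appear in \citet{OT2014} and \citet{Sun2014}. \citet{YT2026} observed that the fixed-point iteration can fail for other penalties, and proposed solving a penalized normal problem with updated weights at each step. Their main result, Theorem 6 of that paper, says that this algorithm converges for every g-convex penalty, smooth or not, when the loss is concave and g-convex and the solution set is non-empty and compact.

Their proof proceeds through fixed points. After establishing descent, it extracts a subsequence along which two consecutive iterates converge, passes to the limit in the update map, and shows that the limit solves its own normal problem. It then differentiates the difference of the two objective functions, and applies a first-order optimality criterion to each of them. The constrained algorithm receives a second proof. The general majorization-minimization (MM) argument of \citet[Theorem 1]{RHL2013} would shorten the subsequence step, but it too needs a limiting surrogate and directional derivatives.

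Here all of these steps are replaced by one chain of inequalities. We compare the next iterate with the points on the geodesic from the current iterate to a solution. This comparison is taken from \citet{Nesterov2013}. It was applied to MM algorithms by \citet[Proposition 2.2]{Mairal2013}, and to smooth g-convex differences of convex functions by \citet[Theorem 3.5]{WS2022}, whose work is the closest to ours. Their analysis rests on a Lipschitz bound for the gradient of the surrogate error and on a comparison of Euclidean with geodesic distance. Our observation is that neither is needed for M-estimation, because the two assumptions on the loss already bound the surrogate error by an elementary function of one variable.

Section \ref{Sec:M} sets up the problem and records this bound. The convergence results are stated in Section \ref{Sec:Alg} and specialized to structured estimation in Section \ref{Sec:con}, and Section \ref{Sec:end} concludes. \ref{App:gc} collects the facts about geodesics that we use, and \ref{App:proofs} contains the proofs.

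\section{Penalized M-estimators of scatter}\label{Sec:M}

Let $x_1,\ldots,x_n\in\R^p$ be centered observations, and let $\mP^p$ be the set of symmetric positive definite matrices of order $p$. Given a loss $\rho:(0,\infty)\to\R$, a penalty $\Pi:\mP^p\to\R$ and a constant $\eta\ge0$, put
\[
q_i(\Sigma)=x_i^{\tran}\Sigma^{-1}x_i,\qquad R(\Sigma)=\log\det\Sigma+\eta\Pi(\Sigma).
\]
An observation $x_i=0$ only adds a constant to the objective function and does not enter the algorithm. We therefore let $i$ range over the non-zero observations, and write $\ave$ for $n^{-1}\sum_i$. The objective function is
\[
L_\rho(\Sigma)=\ave\{\rho(q_i(\Sigma))\}+R(\Sigma).
\]
It is minimized over a g-convex set $\MM$ that is closed in $\mP^p$, and $\mA_\rho$ denotes the set of minimizers. The penalized problem of \citet{YT2026} is the case $\MM=\mP^p$.

Throughout, $\rho$ is differentiable, with $u(s)=\rho'(s)$ and $\psi(s)=su(s)$. It is called (strictly) g-convex if $a\mapsto\rho(e^a)$ is (strictly) convex, which means that $\psi$ is non-decreasing (strictly increasing). If $\rho$ is both g-convex and concave, then
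\begin{equation}\label{eq:tangent}
\psi(s)\,a\ \le\ \rho(se^a)-\rho(s)\ \le\ \psi(s)\,(e^a-1),\qquad s>0,\ a\in\R.
\end{equation}
The lower bound is the tangent inequality for the convex function $a\mapsto\rho(se^a)$ at $0$. The upper bound is the tangent inequality for the concave function $\rho$ at $s$. Thus $\rho$ is touched from below by a logarithmic loss and from above by a normal loss, and the two differ only at second order in $a$. Taking $a=1$ shows that $\psi\ge0$, so $\rho$ is non-decreasing.

\section{The reweighting algorithm}\label{Sec:Alg}

Write $L(\Sigma;M)=\tr(\Sigma^{-1}M)+R(\Sigma)$ for the penalized normal objective function. Starting from any $\Sigma_0\in\MM$, the algorithm of \citet{YT2026} takes
\begin{equation}\label{eq:alg}
\Sigma_{k+1}\in\argmin_{\Sigma\in\MM}L(\Sigma;M(\Sigma_k)),\qquad
M(\Sigma)=\ave\{u(q_i(\Sigma))\,x_ix_i^{\tran}\}.
\end{equation}
With $\MM=\mP^p$, the next two theorems give the two assertions of their Theorem 6.

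\begin{theorem}\label{Thm:main}
Suppose that $\rho$ is concave and g-convex, that $\Pi$ is g-convex, and that $\mA_\rho$ is non-empty and compact. Then the minimum in \eqref{eq:alg} is attained at every step. However the minimizers are chosen, the iterates stay in a compact subset of $\MM$, and for some $C<\infty$ the errors $\delta_k=L_\rho(\Sigma_k)-\min_{\MM}L_\rho$ satisfy
\begin{equation}\label{eq:rec}
\delta_{k+1}\le(1-t)\,\delta_k+Ct^2,\qquad k\ge0,\ 0\le t\le1.
\end{equation}
Consequently $\delta_k$ is non-increasing and tends to $0$, the sequence $\Sigma_k$ has an accumulation point, and all of its accumulation points belong to $\mA_\rho$.
\end{theorem}

Yi and Tyler define $\Sigma_{k+1}$ as \emph{the} minimizer of the normal problem. To make this convention explicit, call the update \emph{single-valued} if $L(\,\cdot\,;M(\Sigma))$ has only one minimizer in $\MM$ for each $\Sigma\in\MM$.

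\begin{theorem}\label{Thm:unique}
Under the conditions of Theorem \ref{Thm:main}, suppose that either
\begin{itemize}
\item[(a)] $\Pi$ is strictly g-convex and $\eta>0$, or
\item[(b)] $\rho$ is strictly g-convex and the update is single-valued.
\end{itemize}
Then $\mA_\rho$ consists of one matrix $\Sigma_\infty$, and $\Sigma_k\to\Sigma_\infty$. For strictly g-convex $\rho$, the update is automatically single-valued when the data span $\R^p$.
\end{theorem}

The requirements that the penalty be present in (a) and that the update be single-valued in (b) are tacit in the original statement. The following example, which is not used in the proofs, shows that the statement is false without them.

\begin{example}
Let $\MM=\mP^p$. For (a), take $\eta=0$, $p=n=1$, $x_1=1$ and $\psi(s)=\max\{\min(s,1),s/2\}$, so that $\rho$ is concave and g-convex. As a function of $s=1/\Sigma$, the objective has derivative $\{\psi(s)-1\}/s$. Hence $\mA_\rho=[1/2,1]$, whatever $\Pi$ is.

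For (b), take $\eta=1$, $p=2$, $n=1$, $x_1=(1,0)^{\tran}$, $\rho(s)=s$ and
\[
\Pi(\Sigma)=2\max\{0,\ \log\lambda_1,\ -1-\log\lambda_2\}-\log\det\Sigma\ \ge\ 0,
\]
where $\lambda_1\ge\lambda_2$ are the eigenvalues of $\Sigma$. The functions $\log\lambda_1$ and $-\log\lambda_2$ are the maxima of $\log(v^{\tran}\Sigma^{\pm1}v)$ over unit vectors $v$. By \eqref{eq:holder} below, and since inversion maps geodesics to geodesics, $\Pi$ is g-convex. We have
\[
L_\rho(\Sigma)\ge1/\lambda_1+2\max\{0,\log\lambda_1\}\ge1,
\]
with equality throughout exactly when $\Sigma=\mathrm{diag}(1,c)$ and $1/e\le c\le1$. These matrices form $\mA_\rho$. Since $u\equiv1$, each of them solves \eqref{eq:alg} at every step, and the iterates may alternate between two of them. In particular, a strictly g-convex $\rho$ does not by itself make $L_\rho$ strictly g-convex. That part of Lemma 1 in \citet{YT2026} needs a further condition, such as the spanning condition of \citet[Theorem 1]{Zhang2013}.
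\end{example}

\begin{itemize}
\item \emph{Remark 1.} The recursion \eqref{eq:rec} also gives $\delta_k\le4C/(k+3)$ for $k\ge1$, by the induction familiar from the Frank--Wolfe method. The choice $t=1$ gives $\delta_1\le C$. If $\delta_k\le4C/m$ with $m=k+3$, then $t=2/m$ gives $\delta_{k+1}\le4C(m-1)/m^2\le4C/(m+1)$.
\item \emph{Remark 2.} Taking $t$ small in \eqref{eq:rec} shows that the objective function decreases strictly unless $\Sigma_k$ is already a solution.
\end{itemize}

\section{Constrained estimation}\label{Sec:con}

A structured M-estimator minimizes the unpenalized loss over a set of matrices with a prescribed form, such as a group symmetry or a bounded condition number. When this set is closed and g-convex, the problem is the case $\eta=0$ of Section \ref{Sec:M}. Theorems \ref{Thm:main} and \ref{Thm:unique}(b) therefore contain the constrained convergence result of \citet[Theorem 8]{YT2026}, and they do not need the strict concavity of $\rho$ assumed there. No separate argument is required, because the proof only visits geodesics between points of $\MM$. A penalty and a constraint may also be imposed together.

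\section{Concluding remarks}\label{Sec:end}

Concavity of the loss makes the normal objective function an upper bound for $L_\rho$, up to a constant. Geodesic convexity of the loss is usually invoked afterwards, to show that a stationary point is a global minimum. By \eqref{eq:tangent} it also bounds the error of the normal approximation, and using it in this way makes a study of stationary points unnecessary. The constant $C$ depends on the data and on the initial level set, and we have not tried to make it small.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Geodesic convexity}\label{App:gc}

Given $\Gamma_0,\Gamma_1\in\mP^p$, write $\Gamma_0=BB^{\tran}$ and $\Gamma_1=Be^HB^{\tran}$ with $H$ symmetric. The geodesic between them is $\Gamma_t=Be^{tH}B^{\tran}$, $0\le t\le1$. It does not depend on the choice of the square matrix $B$, which can be made so that $H=\mathrm{diag}(h_1,\ldots,h_p)$. A set is g-convex if it contains the geodesic between any two of its points. A function is (strictly) g-convex if it is (strictly) convex in $t$ along every non-constant geodesic.

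For $x\ne0$ and $y=B^{-1}x$, H\"older's inequality gives the log-convexity property used by \citet{Wiesel2012},
\begin{equation}\label{eq:holder}
x^{\tran}\Gamma_t^{-1}x=\sum_{j}y_j^2e^{-th_j}\le(x^{\tran}\Gamma_0^{-1}x)^{1-t}(x^{\tran}\Gamma_1^{-1}x)^{t}.
\end{equation}
Under the conditions of Theorem \ref{Thm:main}, $\rho$ is non-decreasing and g-convex, so
\begin{equation}\label{eq:rho}
\rho(q_i(\Gamma_t))\le\rho\big(q_i(\Gamma_0)^{1-t}q_i(\Gamma_1)^t\big)\le(1-t)\rho(q_i(\Gamma_0))+t\rho(q_i(\Gamma_1)).
\end{equation}
Since $\log\det\Gamma_t$ is affine in $t$, the function $R$ is g-convex, and hence so is $L_\rho$.

The only result that we quote is the background fact, used also by Yi and Tyler, that a real-valued g-convex function on $\mP^p$ is continuous. See \citet[Chapter 3, Theorem 3.6]{Udriste1994}, and \citet[Theorem 1]{BP2025} for a complete proof.

\section{Proofs}\label{App:proofs}

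\subsection*{\small\emph{Proof of Theorem \ref{Thm:main}}}
Fix $\Sigma_*=BB^{\tran}\in\mA_\rho$ and put $L_*=L_\rho(\Sigma_*)$.

We first recall the standard reason why the level sets $\{\Sigma\in\MM : L_\rho(\Sigma)\le b\}$ are compact \citep[cf.][Lemma 3.13]{DT2016}. Parametrize $\mP^p$ by $\Sigma=Be^HB^{\tran}$ with $H$ symmetric, and choose $r$ such that $\|H\|<r$ on $\mA_\rho$. The matrices in $\MM$ with $\|H\|=r$ form a compact set disjoint from $\mA_\rho$, so $L_\rho-L_*\ge c$ on this set for some $c>0$. If $\Sigma\in\MM$ has $\|H\|\ge r$, the geodesic from $\Sigma_*$ to $\Sigma$ meets this set at $t=r/\|H\|$, and g-convexity gives $L_\rho(\Sigma)-L_*\ge c\|H\|/r$. Each level set is thus closed and bounded in $H$.

Given $\Sigma_k\in\MM$, put $s_i=q_i(\Sigma_k)$ and
\begin{equation}\label{eq:G}
G(\Sigma)=L_\rho(\Sigma_k)+\ave\{u(s_i)(q_i(\Sigma)-s_i)\}+R(\Sigma)-R(\Sigma_k).
\end{equation}
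This function differs from $L(\Sigma;M(\Sigma_k))$ by a constant, and $G\ge L_\rho$ by the upper bound in \eqref{eq:tangent}. So the continuous function $G$ also has compact level sets in $\MM$, and the minimum in \eqref{eq:alg} is attained.

Let $\Gamma_t\in\MM$ be the geodesic from $\Sigma_k$ to $\Sigma_*$, and define $a_i$ by $q_i(\Sigma_*)=s_ie^{a_i}$. For $0\le t\le1$, \eqref{eq:holder} and the exponential series give $q_i(\Gamma_t)\le s_ie^{ta_i}\le s_i(1+ta_i+t^2e^{|a_i|})$. Hence
\begin{align}
L_\rho(\Sigma_{k+1})&\le G(\Sigma_{k+1})\le G(\Gamma_t)\nonumber\\
&\le L_\rho(\Sigma_k)+\ave\{\psi(s_i)(ta_i+t^2e^{|a_i|})\}+t\{R(\Sigma_*)-R(\Sigma_k)\}\nonumber\\
&\le L_\rho(\Sigma_k)+t\{L_*-L_\rho(\Sigma_k)\}+t^2\,\ave\{\psi(s_i)e^{|a_i|}\}.\label{eq:chain}
\end{align}
The second line uses $u\ge0$ and the g-convexity of $R$. The third uses the lower bound in \eqref{eq:tangent}, namely $\psi(s_i)a_i\le\rho(q_i(\Sigma_*))-\rho(s_i)$.

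At $t=0$, \eqref{eq:chain} says that $\delta_{k+1}\le\delta_k$. The iterates therefore stay in a compact level set, and the $s_i$ stay in a compact subinterval of $(0,\infty)$. As $\psi$ is monotone, the last average in \eqref{eq:chain} is at most a constant $C$ independent of $k$, which proves \eqref{eq:rec}. Letting $k\to\infty$ in \eqref{eq:rec} gives $\lim\delta_k\le Ct$ for every $t\in(0,1]$, so $\delta_k\to0$. Accumulation points exist by compactness, and they belong to $\mA_\rho$ by the continuity of $L_\rho$. \quad$\square$

\subsection*{\small\emph{Proof of Theorem \ref{Thm:unique}}}
Let $\Gamma_0,\Gamma_1\in\mA_\rho$. Since $L_\rho(\Gamma_{1/2})\ge L_*$, both \eqref{eq:rho} and the convexity inequality for $R$ are equalities at $t=1/2$. In case (a) this forces $\Gamma_0=\Gamma_1$. In case (b) it forces $q_i(\Gamma_0)=q_i(\Gamma_1)$ for all $i$, and hence also $R(\Gamma_0)=R(\Gamma_1)$. Form $G$ as in \eqref{eq:G}, with $\Gamma_0$ in place of $\Sigma_k$. Then $G(\Gamma_0)=G(\Gamma_1)=L_*$, while $G\ge L_\rho\ge L_*$ on $\MM$. Both matrices therefore minimize $L(\,\cdot\,;M(\Gamma_0))$, and again $\Gamma_0=\Gamma_1$. In either case Theorem \ref{Thm:main} shows that the iterates lie in a compact set and have only one accumulation point, so they converge to it.

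Finally, if $\rho$ is strictly g-convex, then $\psi$ is non-negative and strictly increasing on $(0,\infty)$, so $u>0$. If the data span $\R^p$, each $M=M(\Sigma)$ is then positive definite. In the notation of \ref{App:gc},
\[
\tr(\Gamma_t^{-1}M)=\sum_j(B^{-1}MB^{-\tran})_{jj}\,e^{-th_j}
\]
is strictly convex in $t$ whenever $H\ne0$. Thus $L(\,\cdot\,;M)$ is strictly g-convex, and its minimizer in $\MM$ is unique. \quad$\square$

\renewcommand{\refname}{\normalsize\textbf{References}}
\end{document}
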